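# Near-optimal recovery of transient events with a rolling-shutter compressed sensing system

Claude

*Autonomous unpublished manuscript*

## Abstract

A rolling-shutter camera behind a diffuser reads $M$ coded pixels in each of $T$ frames. A fast event can then be reconstructed by minimizing the $\ell^1$ norm of its frame differences. Qiu et al. proved an error bound for this decoder when the event is concentrated on $k$ fixed pixels and every frame has restricted isometry constant $\delta_{2k}<1/(4T)$. For a random diffuser this calls for $M$ of order $kT^2$, and their bound multiplies the noise by $T$.

We determine, up to logarithmic factors, how many pixels the decoder needs for any movie recorded within one sweep of the shutter. The answer is the largest number of simultaneous changes plus a weighted count of intensity reversals. This quantity is at most $2k$ for a flash of any duration, and at most $kT$ whenever each frame difference is $k$-sparse. Our guarantee holds for all movies at once, allows moving sources, and multiplies the noise by $3$. With $r$ sweeps the requirement grows by a factor $r$, which is necessary in general.

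We also find the sharp result under the restricted isometry property alone. The exact threshold is $\delta_{2k}<(1+(2T-1)^2)^{-1/2}$. Under the original hypothesis both error terms improve by a factor $\sqrt T$, and by no more.

## 1. Introduction

A rolling shutter reads single lines far faster than it reads whole images. If a diffuser spreads each scene point over the sensor, every line carries information about the whole scene, and video can be reconstructed at the line rate [2, 3]. Qiu et al. [1] applied this idea to point-source transient events (PSTEs). Their decoder penalizes differences between consecutive frames, as in earlier coded aperture work [4].

The main theorem of [1] treats each frame's sensing matrix separately, and both its hypothesis and its noise term deteriorate as the movie gets longer. We analyze the same decoder with the same random diffuser model, but we treat all frames jointly. Within a sweep, the length of the movie then enters only through logarithms. The real cost comes from pixels that change direction quickly.

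Section 2 describes the imaging model and Section 3 the decoder. Section 4 states our recovery guarantees, of which Theorem 2 is the main one. Section 5 gives matching lower bounds, and Section 6 discusses consequences and limitations. All proofs are in Appendix A.

## 2. Imaging System Overview

Pixels are indexed by $G=\mathbb Z_{N_1}\times\mathbb Z_{N_2}$, with $P=|G|\ge2$. A movie $x\in\mathbb R^{P\times T}$ has frames $x^{(0)},\dots,x^{(T-1)}$ and entries $x(j,t)$. Norms and inner products of movies are entrywise. We observe
$$y^{(t)}=A^{(t)}x^{*(t)}+z^{(t)},\qquad \|z^{(t)}\|_2\le\epsilon,$$
and write $\mathcal Ax=(A^{(t)}x^{(t)})_t$.

In the *rolling shutter model*,
$$A^{(t)}v=M^{-1/2}(\zeta*v)|_{\Omega_t}.$$
Here $*$ is circular convolution, and the point spread function (PSF) $\zeta$ has independent, mean-zero, variance-one, subgaussian entries. The sets $\Omega_t\subseteq G$ are deterministic and have size $M$. Each pixel lies in at most $r$ of them, and they are otherwise arbitrary. An ordinary rolling shutter has $r=\lceil MT/P\rceil$, its number of sweeps.

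The positive constants $C,c$ depend only on the subgaussian parameter and may change between occurrences. For a failure probability $\eta\in(0,1)$, put
$$Q=1+\lceil\log_2T\rceil,\qquad L=\log(2PT/\eta).$$

## 3. Algorithm Overview

Let $(Dx)^{(t)}=x^{(t)}-x^{(t-1)}$, with $x^{(-1)}=0$. Throughout, $\hat x$ is any solution of the program analyzed in [1]:
$$\text{minimize }\ \|Dx\|_1\quad\text{subject to}\quad\|A^{(t)}x^{(t)}-y^{(t)}\|_2\le\epsilon\ \text{ for all }t.\tag{1}$$

## 4. Theoretical Characterization

A matrix $A$ has the restricted isometry property (RIP) with $\delta_{2k}\le\delta$ if $\big|\|Av\|_2^2-\|v\|_2^2\big|\le\delta\|v\|_2^2$ for all $2k$-sparse $v$. Let $\sigma_k(d)$ be the $\ell^1$ norm of what remains of a movie $d$ after the $k$ entries of largest magnitude are deleted from each frame.

Our benchmark is Theorem 2 of [1]. It assumes that every $A^{(t)}$ has $\delta_{2k}<1/(4T)$, and concludes that, for each set $I$ of at most $k$ pixels,
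$$\frac1T\sum_t\|\hat x^{(t)}-x^{*(t)}\|_2\le C_1\frac{\sum_t\|(Dx^*)^{(t)}_{I^c}\|_1}{\sqrt k}+C_2T\epsilon.\tag{2}$$
The numerator on the right is at least $\sigma_k(Dx^*)$. In the rolling shutter model, the hypothesis is obtained from Krahmer, Mendelson and Rauhut [5] once $M$ exceeds $kT^2$ times logarithmic factors.

### 4.1 Rolling Shutter and a Multiscale Isometry Property

The part of a movie that stays constant for $\ell$ frames is measured $M\ell$ times, so it should be allowed about $\ell$ times as many active pixels. Related principles underlie the RIP for block diagonal matrices [6] and sparsity in levels [7]. Here we need a statement covering all time scales at once, with every frame driven by the same PSF.

Let $\mathcal D_0=\{\{0,\dots,T-1\}\}$. Obtain the partition $\mathcal D_{i+1}$ by splitting each interval of $\mathcal D_i$ into two intervals whose lengths differ by at most one, keeping singletons unchanged. Then $\mathcal D_{Q-1}$ consists of singletons.

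For a movie $h$ and $J\in\mathcal D_i$, let $v_{i,J}\in\mathbb R^P$ be the mean frame of $h$ over $J$ minus its mean frame over the parent of $J$. Nothing is subtracted when $i=0$. Write $v\otimes1_J$ for the movie equal to $v$ during $J$ and zero otherwise. The movies $h_i=\sum_{J\in\mathcal D_i}v_{i,J}\otimes1_J$ are martingale differences, so they are orthogonal and sum to $h$. Put
$$B_i(h)^2=\sum_{J\in\mathcal D_i}\|v_{i,J}\|_1^2 .$$

**Theorem 1.** *In the rolling shutter model, let $s\ge1$ and $M\ge C\,r\,s\,Q^2L^4$. With probability at least $1-\eta$, every movie $h$ satisfies*
$$\Big|\|\mathcal Ah\|_2^2-\|h\|_2^2\Big|\le\frac14\Big(\|h\|_2^2+\frac1s\sum_{i=0}^{Q-1}B_i(h)^2\Big).\tag{3}$$

For $T=1$ this gives the RIP of order $s$ with constant $1/2$, which is known from [5].

### 4.2 Reconstruction Error Bounds

Programs like (1) have been studied for sequences with sparse increments [8, 9]. The analysis in [9] takes the rows of all sensing matrices from one common matrix, so that the increments are measured directly. A rolling shutter reads different rows at consecutive times.

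For a single one-dimensional signal under Gaussian measurements, closely spaced alternating jumps obstruct total variation minimization [10], while well separated jumps do not [11]. Haar expansions are a standard tool in this area [11, 12]. Sums of inverse distances between jumps arise in total variation denoising [13, 14], and we borrow the interpolating vectors of that literature.

Fix a movie $x^*$ and a set $S\subseteq\operatorname{supp}(Dx^*)$ of pairs $(j,t)$, which we call *jumps*. Let $k(S)$ be the largest number of jumps occurring at one time. A *reversal* is a pair of jumps $(j,t),(j,t')$, $t<t'$, that are consecutive among the jumps of pixel $j$ and at which $Dx^*$ has opposite signs. Define
$$R(S)=\sum_{\text{reversals}}\frac1{t'-t},\qquad \mathcal C(S)=k(S)+R(S).$$
A reversal is determined by its later jump, so $\mathcal C(S)\le k(S)\,T$.

**Theorem 2.** *In the rolling shutter model, let $m\ge1$ and*
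$$M\ge C\,r\,m\,Q^4L^4 .$$
*With probability at least $1-\eta$, the following holds simultaneously for all movies $x^*$, all $\epsilon\ge0$ and admissible noise, and all $S\subseteq\operatorname{supp}(Dx^*)$ with $\mathcal C(S)\le m$:*
$$\Big(\frac1T\sum_t\|\hat x^{(t)}-x^{*(t)}\|_2^2\Big)^{1/2}\le\frac{\|(Dx^*)_{S^c}\|_1}{\sqrt{mT}}+3\epsilon.\tag{4}$$

The left side of (4) dominates that of (2). Three cases illustrate the gain when $r$ is bounded. Sample counts omit logarithmic factors.

* **Arbitrary movies.** Take $m=kT$ and let $S$ hold the $k$ largest differences in each frame. The error is at most $\sigma_k(Dx^*)/(T\sqrt k)+3\epsilon$. The required $M$ and both error terms each improve on [1] by a factor $T$, and no common support is needed.
* **Flashes.** Suppose each of $k$ pixels rises monotonically from zero and then decays monotonically. Then $\mathcal C\le2k$ whatever the pulse shape and duration, so $M\approx k$ suffices in place of $kT^2$.
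* **Dense frames.** Suppose $k$ new pixels switch on in every frame and stay on. Then $\mathcal C=k$, although the last frame has $kT$ nonzero entries. Noiseless recovery is exact even when $kT$ is far larger than $M$.

### 4.3 Error Bounds from the RIP Alone

Theorem 2 uses the randomness of the PSF. We next give the sharp form of (2) for arbitrary matrices. Put $\delta_T^*=(1+(2T-1)^2)^{-1/2}$. For $T=1$ this is the threshold $1/\sqrt2$ of Cai and Zhang [15] and Davies and Gribonval [16], whose single-frame techniques we use.

**Theorem 3.** *Let $T\ge2$, and suppose every $A^{(t)}$ has $\delta_{2k}\le\delta<\delta_T^*$. Then $\beta=(2T-1)\delta/\sqrt{1-\delta^2}$ is less than $1$, and*
$$\max_t\|\hat x^{(t)}-x^{*(t)}\|_2\le\frac{12\sqrt\delta}{1-\beta}\Big(\frac{\sigma_k(Dx^*)}{\sqrt k}+4T\epsilon\Big)+6\epsilon .$$
*In particular, if $\delta<1/(4T)$, every frame has error at most $12\,\sigma_k(Dx^*)/\sqrt{kT}+54\sqrt T\,\epsilon$.*

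## 5. Limits of Reconstruction

### 5.1 The Number of Pixels per Frame

The quantity $\mathcal C$ is also a lower bound, for each individual movie.

**Theorem 4.** *Consider the rolling shutter model with a standard Gaussian PSF and $\epsilon=0$.*

*(a) Let $r=1$. Fix any movie $x^*$ and let $S=\operatorname{supp}(Dx^*)$. If $M\log^4(2P)\le c\,\mathcal C(S)$, then with probability at least $0.9$, $x^*$ is not the unique solution of (1).*

*(b) Let the schedule $\Omega_t$ have even period $T_0$, with disjoint sets within a period, and let $T=rT_0$. Let $x^{*(t)}=1_I$ for even $t$ and $0$ for odd $t$, where $|I|=k$, so that $\mathcal C=kT$. If $M\log(2P)\le c\,rkT$, then with probability at least $0.9$, $x^*$ is not a solution of (1).*

Theorems 2 and 4(a) locate the single-sweep recovery threshold of every movie up to logarithmic factors. Part (b) shows that the factor $r$ cannot be dropped.

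The first term of (4) is also near-optimal for $r=1$. If $MT<P$, some nonzero $v$ supported on $MT+1$ pixels is annihilated by every $A^{(t)}$. For $\epsilon=0$ the static movie $v$ is reconstructed as zero, with error at least $\|Dx^*\|_1/\sqrt{MT+1}$.

### 5.2 Sharpness of Theorem 3

**Theorem 5.** *Let $T\ge2$. Each of the following occurs for some $P$ and some matrices $A^{(t)}$ with $\delta_{2k}\le\delta$.*

*(a) If $\delta_T^*<\delta<1$ and $k$ is large enough, a movie supported on $k$ fixed pixels fails to solve (1) with $\epsilon=0$.*

*(b) If $0<\delta<1$, there is a noiseless instance in which every frame has error at least $\sqrt{\delta/(3k)}\,\sigma_k(Dx^*)>0$.*

*(c) If $3/T^2\le\delta<1$ and $\epsilon>0$, there is an instance supported on $k$ fixed pixels in which every frame of every solution has error at least $\sqrt\delta\,T\epsilon/6$.*

Taking $\delta=1/(5T)$ and $T\ge15$ shows that both powers of $T$ in the last statement of Theorem 3 are optimal. In particular, (4) cannot be deduced from the hypothesis of [1].

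## 6. Practical Considerations

The blocked algorithm of [1] solves the problem on short stretches of the movie. Our results suggest blocks of about one sweep, which keeps $r$ bounded. The simulations in [1] use 50 frames per block and read 5 of 128 lines per frame, so $r=2$. The nonzero pixels in the first frame of a block count as jumps.

Our lower bounds concern the decoder (1). A rapidly flickering source with $k$-sparse frames can be recovered from fewer samples by frame-wise $\ell^1$ minimization [5]. The dense-frame example in Section 4.2 shows the opposite situation.

Like the theory in [1], our model has a mean-zero PSF and circular boundary conditions, so it does not describe the dead lines of a physical sensor. We have not optimized the logarithmic factors. The results give scaling laws and do not numerically certify a particular camera.

## 7. Conclusion

Within one sweep of a rolling shutter, the sampling cost of the differences decoder equals, up to logarithms, the number of simultaneous changes plus the inverse-gap count of reversals. At that cost, noise amplification is bounded independently of the length of the movie. Under a frame-wise RIP alone, we obtained the exact threshold and the optimal order of both error terms. The exact logarithmic factors, and a movie-by-movie threshold for many sweeps, remain open.

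## Appendix A. Theoretical Supplement

We write $\hat v(\chi)=\sum_av(a)\overline{\chi(a)}$ for the Fourier transform of a frame, where $\chi$ ranges over the characters of $G$. The vectors $\gamma,\gamma'\in\mathbb R^P$ are independent and standard Gaussian.

### A.1 Proof of Theorem 1

We use four standard facts, valid for $p\ge1$.

* **(F1) Decoupling** [17, Theorem 8.11]. For independent centered $\zeta_a$, an independent copy $\zeta'$, and vectors $b_{ac}$ in a finite-dimensional normed space, $\|\sum_{a\ne c}\zeta_a\zeta_cb_{ac}\|_{L_p}\le4\|\sum_{a\ne c}\zeta_a\zeta'_cb_{ac}\|_{L_p}$.
* **(F2) Symmetrization and contraction** [18, Lemmas 6.3 and 4.6]. Let $(X_a)$ be independent and centered, and $(Y_a)$ independent and symmetric. If $K\ge1$ and $\Pr(|X_a|>u)\le K\Pr(|Y_a|>u)$ for all $a$ and $u>0$, then $\|\sum X_ab_a\|_{L_p}\le2K\|\sum Y_ab_a\|_{L_p}$.
* **(F3) Gaussian concentration.** If $F_1,\dots,F_n\ge0$ are $\lambda$-Lipschitz and $\mathbb EF_i(\gamma)\le\mu$, then $\|\max_iF_i(\gamma)\|_{L_p}\le\mu+C\lambda(\sqrt{\log n}+\sqrt p)$.
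* **(F4)** [5, Theorem 3.5(a) and (2.1)]. Let a set $\mathcal V$ of matrices have Frobenius radius $d_F$, operator norm radius $d$, and operator norm covering numbers $\mathcal N(u)$. Then
$$\Big\|\sup_{V\in\mathcal V}\|V\gamma\|_2\Big\|_{L_p}\le C\Big(d_F+\sqrt p\,d+\int_0^d\sqrt{\log\mathcal N(u)}\,du\Big).$$

**Lemma 1.** *For every seminorm $\Phi$ on $P\times P$ matrices, $\|\Phi(\zeta\zeta^\top-\mathrm{Id})\|_{L_p}\le C\|\Phi(\gamma\gamma'^\top)\|_{L_p}$.*

*Proof.* By (F1) and two uses of (F2), the off-diagonal part of $\zeta\zeta^\top$ is bounded in $L_p(\Phi)$ by $C$ times the off-diagonal part of $\gamma\gamma'^\top$. The variables $\zeta_a^2-1$ are centered and subexponential, so (F2) with $Y_a=C\gamma_a\gamma_a'$ gives the same comparison for the diagonal parts.

Now multiply both $\gamma_a$ and $\gamma'_a$ by an independent random sign $\varepsilon_a$. This preserves their joint law, and averaging over the signs leaves only the diagonal of $\gamma\gamma'^\top$. By Jensen's inequality, the diagonal part has $L_p(\Phi)$ norm at most that of the whole matrix. The off-diagonal part therefore has at most twice that norm. ∎

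Put $\theta=\sqrt{rs/M}$ and $\|v\|_J^2=|J|\|v\|_2^2+\|v\|_1^2/s$, and let
$$Z(f,g)=\langle\mathcal Af,\mathcal Ag\rangle-\langle f,g\rangle,\qquad\mathcal K_J=\{v\otimes1_J:\|v\|_J\le1\}.$$
For $J'\in\mathcal D_{i'}$ and $i\ge i'$, let $\mathcal F_{i,J'}$ be the set of movies $\sum_Jv_J\otimes1_J$ with $\sum_J\|v_J\|_J^2\le1$. Both sums run over the $J\in\mathcal D_i$ contained in $J'$.

The next lemma controls the interaction of two time scales. The set $\mathcal F_{i,J'}$ is too large to cover efficiently, so we chain only over $\mathcal K_{J'}$.

**Lemma 2.** *If $\theta L^2\le1$ and $p=L$, then*
$$\Big\|\sup_{f\in\mathcal F_{i,J'},\ g\in\mathcal K_{J'}}|Z(f,g)|\Big\|_{L_p}\le C\theta L^2 .$$

*Proof.* Define the matrix $V_h$ by $V_h\xi=\big(M^{-1/2}(\xi*h^{(t)})|_{\Omega_t}\big)_t$. Then $V_h\zeta=\mathcal Ah$ and $\operatorname{tr}(V_fV_g^\top)=\langle f,g\rangle$. By Lemma 1 with $\Phi(X)=\sup_{f,g}|\operatorname{tr}(V_fXV_g^\top)|$, it suffices to bound $\sup_{f,g}|\langle V_f\gamma,V_g\gamma'\rangle|$.

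*Step 1: covering numbers.* Each pixel is read at most $r$ times, so
$$\|V_{v\otimes1_J}\|_{\rm op}\le\sqrt{r/M}\,\|\hat v\|_\infty.$$
On $\mathcal K_J$ this is at most $\theta$.

We apply Maurey's empirical method, as in [5]. If $\|v\|_1\le\sqrt s$, then $v$ is the mean of a random vector with values in $\{0\}\cup\{\pm\sqrt s\,e_j\}_j$. By Hoeffding's inequality and a union bound over characters, some average of $n$ such values is within $C\sqrt{sL/n}$ of $v$ in the norm $\|\hat\cdot\|_\infty$. There are at most $(2P+1)^n$ averages.

Combining this with the volumetric bound, the covering numbers of $\mathcal K_J$ in the metric $\|V_g-V_{g'}\|_{\rm op}$ satisfy
$$\log\mathcal N(\theta u)\le\min\{CL^2/u^2,\ P\log(3/u)\},\qquad0<u\le1.\tag{5}$$
The centers can be taken in $\mathcal K_J$, which affects only $C$.

*Step 2: an upper bound.* Split the integral in (F4) at $\theta/P$. By (5), it is at most $C\theta L^2$. Since $\|V_g\|_F=\|g\|_2\le1$ on $\mathcal K_J$, we get $\|\sup_{g\in\mathcal K_J}\|V_g\gamma\|_2\|_{L_p}\le C$.

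Let $N$ be the maximum of these suprema over the fewer than $2T$ distinct intervals in the partitions. Then $\|N\|_{L_p}\le C(2T)^{1/p}\le C$. The pieces of $f\in\mathcal F_{i,J'}$ occupy disjoint frames, so $\|V_f\gamma\|_2\le N$. Thus the seminorm
$$\psi(y)=\sup_{f\in\mathcal F_{i,J'}}|\langle V_f\gamma,y\rangle|$$
satisfies $\psi(y)\le N\|y\|_2$.

*Step 3: a fixed $g$.* Let $n_J(a)=\#\{t\in J:a\in\Omega_t\}$ and $\phi_{J,j}(a)=n_J(a)\gamma(a-j)$. Each $\hat\phi_{J,j}(\chi)$ is a centered Gaussian with second moment $\sum_an_J(a)^2\le rM|J|$. There are at most $2TP^2$ of them, so
$$Y=\max_{J,j}\frac{\|\hat\phi_{J,j}\|_\infty}{\sqrt{rM|J|}}\quad\text{satisfies}\quad\|Y\|_{L_p}\le C\sqrt L.$$

Condition on $\gamma$, and fix $g=u\otimes1_{J'}\in\mathcal K_{J'}$. For $J\subseteq J'$, the variable
$$X_{J,j}=\langle V_{e_j\otimes1_J}\gamma,V_g\gamma'\rangle=M^{-1}\langle\phi_{J,j},u*\gamma'\rangle$$
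is a centered Gaussian. By Parseval's identity, its variance is at most
$$M^{-2}\|u\|_2^2\|\hat\phi_{J,j}\|_\infty^2\le(r/M)\,Y^2|J|\,\|u\|_2^2.$$
Cauchy–Schwarz gives $\psi(V_g\gamma')^2\le s\sum_J\max_jX_{J,j}^2$. Since $\sum_J|J|\|u\|_2^2=|J'|\|u\|_2^2\le1$, we obtain
$$\mathbb E_{\gamma'}\psi(V_g\gamma')\le\mu:=C\theta\sqrt L\,Y\qquad\text{for every }g\in\mathcal K_{J'}.$$

*Step 4: chaining.* By (5), there are maps $\pi_n:\mathcal K_{J'}\to\mathcal K_{J'}$ with $\pi_0=0$ and $\|V_{g-\pi_ng}\|_{\rm op}\le\theta2^{-n}$, where $\pi_n$ takes at most $\exp(C4^nL^2)$ values.

At level $n$, the functions $\gamma'\mapsto\psi(V_{\pi_ng-\pi_{n-1}g}\gamma')$ number at most $\exp(C4^nL^2)$. Each has mean at most $2\mu$ and Lipschitz constant at most $3N\theta2^{-n}$. By (F3), their maximum has conditional $L_p$ norm at most $2\mu+CN\theta L$.

Sum over $1\le n\le n_0=\lceil\log_2P\rceil\le CL$. The remainder $\psi(V_{g-\pi_{n_0}g}\gamma')$ is at most $N\theta\|\gamma'\|_2/P$. Hence $\sup_g\psi(V_g\gamma')$ has conditional $L_p$ norm at most $C\theta L^2(N+Y/\sqrt L)$. Taking the $L_p$ norm in $\gamma$ proves the lemma. ∎

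*Proof of Theorem 1.* The hypothesis makes $\theta L^2Q$ smaller than any prescribed constant. There are at most $2TQ\le2T^2$ pairs $(i,J')$. By Markov's inequality, each supremum in Lemma 2 exceeds $e^2$ times its $L_p$ norm with probability at most $e^{-2L}\le\eta/(2T^2)$. So with probability at least $1-\eta$, all the suprema are at most $1/(4Q)$.

Given $h$, put $n_i^2=\sum_{J\in\mathcal D_i}\|v_{i,J}\|_J^2=\|h_i\|_2^2+B_i(h)^2/s$. The form $Z$ is a sum over frames. Thus, for $i\ge i'$,
$$|Z(h_i,h_{i'})|\le\frac1{4Q}\sum_{J'\in\mathcal D_{i'}}\Big(\sum_{J\in\mathcal D_i,\,J\subseteq J'}\|v_{i,J}\|_J^2\Big)^{1/2}\|v_{i',J'}\|_{J'}\le\frac{n_in_{i'}}{4Q}.$$
Therefore $|Z(h,h)|\le(\sum_in_i)^2/(4Q)\le\frac14\sum_in_i^2$, which is (3). ∎

### A.2 Proof of Theorem 2

Write $d=Dx^*$, $h=\hat x-x^*$, $\sigma=\|d_{S^c}\|_1$ and $k=k(S)$.

Define an interpolating movie $w$, with values in $[-1,1]$, as follows. For a pixel without jumps, $w(j,\cdot)=0$. Otherwise, set $w=\operatorname{sgn}d$ at its jumps and $w(j,T)=0$, interpolate linearly between these times, and keep $w(j,\cdot)$ constant up to the first jump.

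We have $(D^\top w)(j,t)=w(j,t)-w(j,t+1)$. Let $t_j$ be the last jump time of pixel $j$. Summing over the pixels that have jumps gives
$$\Gamma^2:=\|D^\top w\|_2^2=4R(S)+\sum_j\frac1{T-t_j}\le4R(S)+kQ,\tag{6}$$
because $\sum_{\ell\le T}1/\ell\le Q$.

Call pixel $j$ *quiet* on an interval $J$ if it has no jump during $J$, and put
$$W(J)=\sum_{j\text{ quiet on }J}\ \sum_{t\in J}|Dh(j,t)|.$$

**Lemma 3.** *For every partition $\mathcal P$ of the time axis into intervals,*
$$\Big(\sum_{J\in\mathcal P}W(J)^2\Big)^{1/2}\le\big(\Gamma+2\sqrt{kQ}\big)\|h\|_2+2\sigma.$$

*Proof.* Let $\omega\in[0,1]^{P\times T}$ vanish on $S$, and put $w'=(1-\omega)w$ entrywise. Each entry satisfies
$$|d+Dh|-|d|\ge w'\,Dh+\omega|Dh|-2|d|\,1_{S^c}.$$
On $S$ this is the subgradient inequality. Off $S$ it follows from the triangle inequality and $|w'|\le1-\omega$.

Since $x^*$ is feasible, the left sides sum to at most zero. Hence $\sum\omega|Dh|\le\|D^\top w'\|_2\|h\|_2+2\sigma$. The discrete product rule then gives
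$$\sum\omega|Dh|\le\big(\Gamma+\sqrt{E(\omega)}\big)\|h\|_2+2\sigma,\qquad E(\omega)=\sum_j\sum_{t<T-1}|\omega(j,t+1)-\omega(j,t)|^2.\tag{7}$$

Take any $\lambda_J\ge0$ with $\sum_{J\in\mathcal P}\lambda_J^2=1$. If $j$ is quiet on $J$, let $\ell_{j,J}\in[1,\infty]$ be the distance from $J$ to the nearest jump of $j$, and define
$$\varphi_{j,J}(t)=\big(1-\operatorname{dist}(t,J)/\ell_{j,J}\big)_+.$$
This function equals $1$ on $J$ and vanishes at the jumps of $j$. Its squared increments sum to at most $2/\ell_{j,J}$. If $j$ is not quiet on $J$, set $\varphi_{j,J}=0$.

Choose $\omega(j,t)=\max_J\lambda_J\varphi_{j,J}(t)$. A squared increment of a maximum is at most the sum of the squared increments of its terms. For fixed $J$ and finite $\ell$, at most $2k$ pixels have $\ell_{j,J}=\ell$, since at most two times lie at distance $\ell$ from $J$. Therefore
$$E(\omega)\le\sum_J\lambda_J^2\sum_{\ell\le T}\frac{4k}\ell\le4kQ.$$
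Also $\sum\omega|Dh|\ge\sum_J\lambda_JW(J)$. Substitute both bounds in (7) and maximize over $\lambda$. ∎

*Proof of Theorem 2.* Work on the event of Theorem 1 with $s=128mQ^2$. This event does not depend on $x^*$, $S$ or the noise.

For $J\in\mathcal D_i$, let $J^+$ be its parent, with $J^+=J$ when $i=0$. Then $|J^+|\le3|J|$, so at most $3k|J|$ pixels fail to be quiet on $J^+$.

For every pixel, $|v_{i,J}(j)|\le\sum_{t\in J^+}|Dh(j,t)|$. For $i\ge1$ this holds because $v_{i,J}(j)$ is a difference of two averages within $J^+$. For $i=0$ it holds because $h^{(-1)}=0$. Using this on the quiet pixels and Cauchy–Schwarz on the others,
$$\|v_{i,J}\|_1\le\sqrt{3k|J|}\,\|v_{i,J}\|_2+W(J^+).$$

Each parent has at most two children, and (6) gives $\Gamma\le2\sqrt{mQ}$. By Lemma 3,
$$B_i(h)\le\sqrt{3k}\,\|h\|_2+\sqrt2\big(4\sqrt{mQ}\,\|h\|_2+2\sigma\big)\le8\sqrt{mQ}\,\|h\|_2+3\sigma.$$
Thus $s^{-1}\sum_iB_i(h)^2\le\|h\|_2^2+\sigma^2/m$, and (3) yields
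$$\|h\|_2^2\le2\|\mathcal Ah\|_2^2+\sigma^2/m.$$
Both $\hat x$ and $x^*$ are feasible, so $\|\mathcal Ah\|_2^2\le4T\epsilon^2$. Divide by $T$ and take square roots. ∎

### A.3 Proof of Theorem 3

Put $\rho=\delta/\sqrt{1-\delta^2}$. The condition $\delta<\delta_T^*$ is equivalent to $\beta=(2T-1)\rho<1$. As $T\ge2$, it implies $\rho<1/3$ and $\delta<1/\sqrt{10}$. The first lemma uses the polytope decomposition of [15].

**Lemma 4.** *If $A$ has $\delta_{2k}\le\delta<1/\sqrt{10}$, then for all $v$ and all $|I|\le k$,*
$$\|v_I\|_1\le\rho\|v_{I^c}\|_1+2\sqrt k\,\|Av\|_2,\qquad\|v\|_2\le3\|Av\|_2+3\sqrt{\delta/k}\,\|v\|_1 .$$

*Proof.* We may assume that $v\neq0$ and that $I$ holds its $k$ largest entries. Let $\alpha=\max(\|v_I\|_1,\|v_{I^c}\|_1)/k$. Then $v_{I^c}$ lies in the polytope
$$\{u\in\mathbb R^{I^c}:\|u\|_\infty\le\alpha,\ \|u\|_1\le k\alpha\}.$$
Its vertices are $k$-sparse and have Euclidean norm at most $\sqrt k\,\alpha$.

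Let $H=A^\top A-\mathrm{Id}$ and $\langle v_I,Hv_I\rangle=\tau\|v_I\|_2^2$, so that $|\tau|\le\delta$. For a vertex $u$, the restriction of $Hv_I$ to $I\cup\operatorname{supp}u$ has norm at most $\delta\|v_I\|_2$. Removing its component along $v_I$ gives
$$|\langle Av_I,Au\rangle|\le\sqrt{\delta^2-\tau^2}\,\|v_I\|_2\sqrt k\,\alpha.$$
By convexity, the same bound holds with $v_{I^c}$ in place of $u$. Expanding $\|Av_I\|_2^2=\langle Av_I,Av-Av_{I^c}\rangle$, we get
$$(1+\tau)\|v_I\|_2\le\sqrt{1+\tau}\,\|Av\|_2+\sqrt{\delta^2-\tau^2}\,\sqrt k\,\alpha.$$
The inequality $\sqrt{\delta^2-\tau^2}\le\rho(1+\tau)$ is equivalent to $(\tau+\delta^2)^2\ge0$. Hence
$$\|v_I\|_1\le\sqrt{k/(1-\delta)}\,\|Av\|_2+\rho k\alpha.$$
Since $(1-\rho)\sqrt{1-\delta}>1/2$, the first claim follows for either value of $k\alpha$.

For $k$-sparse $u,u'$ we have $|\langle u,Hu'\rangle|\le\delta\|u\|_2\|u'\|_2$. The same decomposition therefore gives $|\langle v,Hv\rangle|\le\delta(\|v\|_2+\|v\|_1/\sqrt k)^2$. So
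$$\|v\|_2\le\|Av\|_2+\sqrt\delta\,\big(\|v\|_2+\|v\|_1/\sqrt k\big),$$
and $\sqrt\delta<2/3$ gives the second claim. ∎

*Proof of Theorem 3.* Let $S_t$ hold the $k$ largest entries of $(Dx^*)^{(t)}$, and let $S=\bigcup_tS_t\times\{t\}$. Put $h=\hat x-x^*$, $\sigma=\sigma_k(Dx^*)$ and $\nu=4\sqrt k\,\epsilon$. Define
$$q_t=\|h^{(t)}_{S_t}\|_1,\quad b_t=\|h^{(t)}_{S_t^c}\|_1,\quad p_t=\|h^{(t-1)}_{S_t}\|_1,\quad c_t=\|h^{(t-1)}_{S_t^c}\|_1,$$
so that $p_0=c_0=0$. Since $\|A^{(t)}h^{(t)}\|_2\le2\epsilon$, Lemma 4 shows that $e_t=\rho b_t-q_t$ and $e_t'=\rho c_{t+1}-p_{t+1}$ are at least $-\nu$. The identity $q_t+b_t=p_{t+1}+c_{t+1}$ gives $e_t-e_t'=(1+\rho)(b_t-c_{t+1})$.

Use the weights $\beta_t=(2(T-t)-1)\rho\in[0,\beta]$, and put $u_t=(\beta_t-\rho)/(1+\rho)\in[0,1]$. For $t\le T-2$,
$$\beta_tb_t-\beta_{t+1}c_{t+1}=q_t+p_{t+1}+(1+u_t)e_t+(1-u_t)e'_t\ge q_t+p_{t+1}-2\nu.$$
Also $\beta_{T-1}b_{T-1}\ge q_{T-1}-\nu$. With $a=\|(Dh)_{S^c}\|_1$, summing gives
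$$\beta a\ge\sum_t\beta_t(b_t-c_t)\ge\sum_t(p_t+q_t)-2T\nu\ge\|(Dh)_S\|_1-2T\nu.$$

Optimality of $\hat x$ gives the usual cone condition $a\le\|(Dh)_S\|_1+2\sigma$. Thus $a\le2(\sigma+T\nu)/(1-\beta)$, and
$$\|h^{(t)}\|_1\le\|Dh\|_1\le(1+\beta)a+2T\nu\le\frac{4(\sigma+T\nu)}{1-\beta}.$$
The second inequality of Lemma 4 now gives the bound. If $\delta<1/(4T)$, then $\beta<1/2$ and $\sqrt\delta<1/(2\sqrt T)$, which gives the last statement. ∎

### A.4 Proof of Theorem 4

The first lemma lets a static scene imitate the measurements of a changing one.

**Lemma 5.** *Let $\zeta$ be standard Gaussian, and let $y\in\mathbb R^P$ be a fixed linear function of $\zeta$. With probability at least $0.9$ there is $v$ with $\zeta*v=y$ and $\|v\|_1^2\le C\log(2P)\,\mathbb E\|y\|_2^2$.*

*Proof.* The variable $X_\chi=\hat\zeta(\chi)/\sqrt P$ is a standard real Gaussian for the at most four real characters, and a standard complex Gaussian otherwise. Let $\mathcal E$ be the event that $|X_\chi|\ge1/200$ for all real $\chi$ and $|X_\chi|^2\ge1/(50P)$ for all other $\chi$. Then $\Pr(\mathcal E)\ge0.96$.

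On $\mathcal E$ the equation $\zeta*v=y$ has a unique solution, and
$$\|v\|_1^2\le P\|v\|_2^2=\frac1P\sum_\chi\frac{|\hat y(\chi)|^2}{|X_\chi|^2}.$$
Write $\hat y(\chi)$ as a linear combination of $\operatorname{Re}X_\chi$ and $\operatorname{Im}X_\chi$ plus an independent centered Gaussian. This shows
$$\mathbb E\big[|\hat y(\chi)|^2\mid X_\chi\big]\le(1+2|X_\chi|^2)\,\mathbb E|\hat y(\chi)|^2.$$
In the term indexed by $\chi$, retain only the condition that $\mathcal E$ places on $X_\chi$. For non-real $\chi$, the variable $|X_\chi|^2$ is exponential, and $\int_{1/(50P)}^\infty e^{-u}\,du/u\le C\log(2P)$. For real $\chi$, the factor $|X_\chi|^{-2}$ is bounded. Parseval's identity now gives $\mathbb E[1_{\mathcal E}\|v\|_1^2]\le C\log(2P)\,\mathbb E\|y\|_2^2$. Apply Markov's inequality. ∎

*Proof of Theorem 4(a).* At least one of $R(S)$ and $k(S)$ is at least $\mathcal C(S)/2$.

*Case 1: $R(S)\ge\mathcal C(S)/2$.* Take $w$ and $\Gamma$ from (6), and let $u=D^\top w$. Since $w$ is constant before the first jump and linear between its interpolation nodes, $Du$ is supported in $S$. Moreover,
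$$\langle\operatorname{sgn}Dx^*,Du\rangle=\langle w,Du\rangle=\Gamma^2\ge2\,\mathcal C(S).$$

Set $y=\zeta*u^{(t)}$ on $\Omega_t$ and $y=0$ elsewhere. This is well defined because $r=1$, and $\mathbb E\|y\|_2^2=M\Gamma^2$. With probability at least $0.9$, Lemma 5 supplies $v$ with
$$\|v\|_1\le\sqrt{CM\log(2P)}\;\Gamma<\Gamma^2,$$
provided $c$ is small. The movie $h^{(t)}=v-u^{(t)}$ satisfies $\mathcal Ah=0$. For small $\tau>0$,
$$\|D(x^*+\tau h)\|_1\le\|Dx^*\|_1-\tau\Gamma^2+\tau\|v\|_1<\|Dx^*\|_1 .$$

*Case 2: $k=k(S)\ge\mathcal C(S)/2$.* Choose a time $t$ at which a set $I$ of $k$ pixels jumps, with signs $\varepsilon_j$. Define the $M\times k$ matrix $F$ by $F_{aj}=\varepsilon_j\zeta(a-j)$, for $a\in\Omega_t$ and $j\in I$. For small $c$, each of the following has probability at least $29/30$.

1. $\|F\mathbf 1\|_2^2\le30Mk$. This is Markov's inequality.
2. $\|F^\top f\|_2^2\ge k/2$ for all unit $f$. Apply Theorem 1 with $T=1$, $s=M$, sampling set $I$ and the reflected PSF.
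3. $\|Fu\|_2^2\le3k/16$ for all $240M$-sparse unit $u$. Apply Theorem 1 with $T=1$, $s=240M$ and a fixed sampling set of size $\lfloor k/8\rfloor$ containing $\Omega_t$.

Assume all three hold, and suppose that $g=F^\top f\ge0$ for some unit $f$. By item 1, $\|g\|_1=\langle f,F\mathbf 1\rangle\le\sqrt{30Mk}$. By item 3, the $240M$ largest entries of $g$ contribute at most $3k/16$ to $\|g\|_2^2$. The others contribute at most $\|g\|_1^2/(240M)\le k/8$. This contradicts item 2.

No such $f$ exists, so by the separation theorem $0$ lies in the convex hull of the columns of $F$. That is, $F\lambda=0$ for some nonzero $\lambda\ge0$.

Let $h(j,t)=-\varepsilon_j\lambda_j$ for $j\in I$, with all other entries of $h$ zero. Then $\mathcal Ah=0$. For small $\tau>0$, adding $\tau h$ to $x^*$ lowers the cost of the difference at time $t$ by $\tau\|\lambda\|_1$. It raises the cost at time $t+1$, if there is one, by at most that amount. So $x^*$ is not the unique solution. ∎

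*Proof of Theorem 4(b).* Set $y=\zeta*x^{*(t)}$ on $\Omega_t$ for $t<T_0$, and $y=0$ elsewhere. Then $\mathbb E\|y\|_2^2=MkT_0/2$. By periodicity, the static movie $v$ from Lemma 5 has the same measurements as $x^*$. For small $c$, its objective value is
$$\|v\|_1\le\sqrt{CMkT\log(2P)/r}<kT=\|Dx^*\|_1.\qquad∎$$

### A.5 Proof of Theorem 5

Let $\Lambda=2T-1$, $|I|=k$ and $|I^c|=n$.

*(a)* We use rank-one perturbations of the identity, as in [16]. Put $b=\sqrt{(1-\delta_T^*)/(1+\delta_T^*)}$, so that $1+\Lambda b=1/\delta_T^*$. Let $n$ be the largest integer with $nb<\Lambda k$, and define
$$u_t=(-1)^t1_I+b1_{I^c},\qquad A^{(t)}=\sqrt{1+\delta}\,\Big(\mathrm{Id}-\frac{u_tu_t^\top}{\|u_t\|_2^2}\Big).$$
For a $2k$-sparse unit vector $v$,
$$\frac{\langle u_t,v\rangle^2}{\|u_t\|_2^2}\le\frac{k(1+b^2)}{k+nb^2}\ \xrightarrow[k\to\infty]{}\ \frac{1+b^2}{1+\Lambda b}=\frac{2\delta_T^*}{1+\delta_T^*}<\frac{2\delta}{1+\delta}.$$
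Hence $\delta_{2k}\le\delta$ for large $k$. The movie $x^{*(t)}=(-1)^t1_I$ has objective value $\Lambda k$. The static movie $-b1_{I^c}$ has the same measurements and the smaller value $nb$.

For (b) and (c), let $n=\lceil2k/\delta\rceil\le3k/\delta$ and $e=1_{I^c}/\sqrt n$. Take $A^{(t)}=\mathrm{Id}-(1-\mu)ee^\top$ with $0\le\mu\le1$. Then $\delta_{2k}\le2k/n\le\delta$.

*(b)* Take $\mu=0$ and $x^{*(t)}=1_{I^c}$. The measurements vanish, so $\hat x=0$. Here $\sigma_k(Dx^*)=n-k$, and each frame has error $\sqrt n\ge\sigma_k(Dx^*)/\sqrt n\ge\sqrt{\delta/(3k)}\,\sigma_k(Dx^*)$.

*(c)* Take $\mu=\sqrt{n/k}/\Lambda\le1$, $x^{*(t)}=(-1)^t\epsilon1_I$ and $z^{(t)}=\epsilon e$. For a feasible movie $x=x^*+h$, put
$$\alpha_t=-(-1)^t\langle h^{(t)},1_I\rangle/\sqrt k,\qquad\xi_t=\mu\langle h^{(t)},e\rangle.$$
Feasibility forces $\alpha_t^2+(\epsilon-\xi_t)^2\le\epsilon^2$.

Let $a_t=2$ for $t<T-1$ and $a_{T-1}=1$, so that $\sum_ta_t=\Lambda$. Pairing $(Dx)^{(t)}$ with $(-1)^t1_I$ shows that the pixels in $I$ cost at least $\Lambda k\epsilon-\sqrt k\sum_ta_t\alpha_t$. The other pixels cost at least $\max_t\|x^{(t)}_{I^c}\|_1\ge\Lambda\sqrt k\max_t\xi_t$. Therefore
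$$\|Dx\|_1\ge\Lambda k\epsilon+\sqrt k\sum_ta_t(\xi_t-\alpha_t).$$
On the feasible disk, $\xi-\alpha$ is minimized only at $\alpha=\epsilon/\sqrt2$, $\xi=(1-1/\sqrt2)\epsilon$. The resulting lower bound is attained by the feasible choice $h^{(t)}=-(-1)^t\alpha1_I/\sqrt k+(\xi/\mu)e$. So every solution has $\xi_t=\xi$ for all $t$, and
$$\|h^{(t)}\|_2\ge\xi/\mu\ge(1-1/\sqrt2)\,\epsilon\,T\sqrt{\delta/3}\ge\sqrt\delta\,T\epsilon/6.\qquad∎$$
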